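# The Limits of Stochastic Separation: A Tight Window–Sample Tradeoff for Methods with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of a class of stochastic methods for monotone $L$-Lipschitz equations that includes extragradient, optimistic, and minibatch methods. A method in the class may combine its last $m$ oracle answers with arbitrary adaptive coefficients, but each older answer keeps a fixed nonnegative weight. Under martingale-difference noise of variance $\sigma^2$, reaching operator norm $\varepsilon$ from initial distance $D$ takes $\Theta(L^2D^2\sigma^6/(m^2\varepsilon^8))$ calls, provided $\varepsilon$ is at most a small multiple of $\min\{LD,\sigma/\sqrt m\}$. The lower bound also holds for $m$-stage methods with preset coefficients of either sign and exploration steps at most $1/L$. Our construction further shows that no stepsize rule within a natural bounded range improves the $K^{-1/4}$ rate of stochastic projective splitting, for any number of split operators.

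## 1 Introduction

Convex-concave games in machine learning are often solved as monotone inclusions:

$$\text{find } z \text{ such that } 0\in\sum_{i=1}^n A_i(z)+B(z).\tag{1}$$

The maximal monotone operators $A_i$ represent constraints and regularizers. The monotone $L$-Lipschitz operator $B$ is observed with noise.

Johnstone, Eckstein, Flynn, and Yoo [1] introduced *stochastic projective splitting* (SPS) for this problem. Each iteration builds a noisy separating hyperplane from two oracle calls and takes a short step along its normal. When $n=0$, SPS is the double stepsize extragradient method (DSEG) [2]. The authors of [1] proved an $O(K^{-1/4})$ rate for a squared residual and asked whether a better analysis or a better method could improve it.

Better methods now exist. Recursive anchoring reaches residual norm $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ independent samples [3, 4], whereas the SPS guarantee requires order $\varepsilon^{-8}$. General oracle lower bounds therefore cannot explain the SPS rate. They also leave open whether one could do better by building a more elaborate separator, using line searches, longer extrapolations, or inner iterations.

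**Contributions.** We identify an obstruction shared by such schemes: they stop revising the weight of each sample after a bounded number $m$ of calls. Put

$$N_m\triangleq\frac{L^2D^2\sigma^6}{m^2\varepsilon^8},$$

and let $\varepsilon$ be at most a small multiple of $\min\{LD,\sigma/\sqrt m\}$.

- Every such method with nonnegative final weights needs $\Omega(N_m)$ calls under martingale-difference noise (Theorem 1). The coefficients may be adaptive and arbitrarily large. The bound holds at every query point on every sample path.
- Negative weights do not help $m$-stage methods with preset coefficients and exploration steps at most $1/L$ (Theorem 2).
- For every $n\ge1$, the rate $K^{-1/4}$ is exact for SPS, even for its best iterate and for bounded stepsizes chosen in hindsight (Theorem 3).
- Minibatch DSEG attains $O(N_m)$, so minibatching is an optimal use of the window. With i.i.d. additive exploration noise, the rate of plain DSEG improves to $O(K^{-1/3})$ (Theorem 4).

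**Scope.** These lower bounds concern classes of methods. They do not cover anchoring, averaging over the whole run, or momentum with infinite memory. The dimension of the examples grows with the number of calls.

## 2 Background on Stochastic Projective Splitting

**Noise assumptions.** Call $t$ is made at a point $x_t$ and returns $g_t=B(x_t)+\xi_t$, where

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2.\tag{2}$$

Here $\mathcal F_t$ is the history before the call. This is a special case of the noise model of [1]. A *finite-sum oracle* evaluates one of finitely many Lipschitz maps whose average is $B$, drawn uniformly and independently at each call.

**The method.** Fix $\tau>0$ and start with $\sum_{i=1}^{n+1}w_i^1=0$. Let $g^k$ be the oracle answer at $z^k$. SPS computes

$$x_i^k=(I+\tau A_i)^{-1}(z^k+\tau w_i^k),\qquad y_i^k=w_i^k+(z^k-x_i^k)/\tau\qquad(i\le n),$$

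and $x_{n+1}^k=z^k-\rho_k(g^k-w_{n+1}^k)$. With $y_{n+1}^k$ the oracle answer at $x_{n+1}^k$, it sets

$$z^{k+1}=z^k-\alpha_k\sum_{i=1}^{n+1}y_i^k,\qquad w_i^{k+1}=w_i^k-\alpha_k\Big(x_i^k-\frac1{n+1}\sum_{j=1}^{n+1}x_j^k\Big).$$

Its approximation residual is

$$O_k=\sum_{i=1}^n\big(\|y_i^k-w_i^k\|^2+\|z^k-x_i^k\|^2\big)+\|B(z^k)-w_{n+1}^k\|^2.$$

If (1) has a solution, Theorem 2 of [1] gives $K^{-1}\sum_{k\le K}\mathbb E\,O_k=O(K^{-1/4})$ for $\rho_k=\min\{K^{-1/4},1/(2L)\}$ and $\alpha_k$ a fixed multiple of $\rho_k^2$.

## 3 The Finite-Window Framework

Take $n=0$. A method has **window $m\ge1$** if its queries have the form

$$x_t=p_t-\sum_{t-m\le l<t}a_{tl}\,g_l,\qquad p_t=x_1-\sum_{l<t-m}b_l\,g_l,\tag{3}$$

with sums over $l\ge1$. The real coefficients appearing in (3) may be any functions of the history before call $t$, including a random seed. The *final weight* $b_l$ never changes once chosen. The method is **nonnegative** if all $b_l\ge0$. It may output any of its query points.

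DSEG is a nonnegative method with window 1. So are stochastic gradient descent-ascent and the optimistic method $x_{t+1}=x_t-(\alpha_t+\rho_t)g_t+\rho_{t-1}g_{t-1}$ with $\alpha_t\ge0$. DSEG with batches of size $m'$ has window $2m'-1$.

**Separators from several calls.** An *$m$-stage method* iterates

$$x_j^k=z^k-\sum_{l<j}a^k_{jl}g_l^k\quad(1\le j\le m),\qquad z^{k+1}=z^k-\sum_{j=1}^m b_j^kg_j^k,\tag{4}$$

where $g_j^k$ is the answer at $x_j^k$. It has window $m$.

Nonnegative weights arise from separation. By monotonicity, the affine function $z\mapsto\sum_j b_j\langle z-x_j,B(x_j)\rangle$ is nonpositive at every solution when all $b_j\ge0$. The update in (4) is a step against its estimated gradient.

## 4 Proposed Construction

The operator has a rotating variable $u$ and an auxiliary variable $v$. Extrapolation damps the rotation, but it also carries noise into $v$. The operator converts that noise into an outward force on $u$.

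**The space.** Let $U=\mathbb C^{d+1}$, with basis $f_0,\dots,f_d$ and the real part of the usual inner product. Let $V=(\mathbb R\oplus U)^d$, with blocks $v_j=(v_j^0,v_j^1)$. Define a symmetric bilinear map $q:V\times V\to U$ by

$$q(v,h)=\sum_{j=1}^d\big(v_j^0h_j^1+h_j^0v_j^1\big).$$

Then $\|q(v,h)\|\le\|v\|\|h\|$. Write $q(v)=q(v,v)$. For $\theta\in(0,1]$, put

$$r(v)=\sqrt{\theta^2+\|v\|^2},\qquad \Psi(v)=\frac{q(v)}{4r(v)}.$$

**The operator.** Let $R=400$, $\bar F=8R$, and $G=40\bar F$. Define $F(\zeta)=\gamma(\|\zeta\|)\zeta$ on $U$, where $\gamma(0)=i$ and

$$\gamma(t)=\frac{3\min\{(t-R)_+,2R\}}{t}+i\min\{(3-t/R)_+,1\}.$$

Thus $F$ is a rotation near the origin and a bounded radial field far away. Set

$$M(u,v)=\big(F(\zeta),\;G\nabla r(v)-D\Psi(v)^*F(\zeta)\big),\qquad \zeta=u-\Psi(v).\tag{5}$$

The hard operator is $B=\omega M$ for a small $\omega>0$. The starting point is $(4f_0,0)$.

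**The noise.** A *label* is a vector $\ell\in U$ with $\|\ell\|\le1$. Let $\nu_j(\ell)\in U\oplus V$ have first component $2f_j$. Its second component is $(1,\ell)/\sqrt2$ in block $j$ and zero elsewhere, so $\|\nu_j(\ell)\|^2\le5$. The label of a point is

$$\ell(u,v)=e^{-i\pi/4}\,u/\max\{1,\|u\|\}.$$

The noise is $\pm\nu_j(\ell)$, with a fair random sign and an index $j$ not used before. The quadratic map $q$ recovers the label whichever sign is drawn.

## 5 Main Theoretical Results

In Theorems 1 and 2, $c>0$ is a sufficiently small universal constant, and

$$\varepsilon\le c\min\{LD,\sigma/\sqrt m\}.\tag{6}$$

An *instance* consists of a monotone $L$-Lipschitz operator $B$ on a Euclidean space, a starting point at distance $D$ from a zero of $B$, and an oracle satisfying (2).

**Theorem 1.** *Assume (6) and $N\le cN_m$.*

*(a) There is an instance of dimension $O(N^2)$, with $\|\xi_t\|\le\sigma$, on which every nonnegative method with window $m$ satisfies*

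$$\min_{t\le N}\|B(x_t)\|\ge2\varepsilon$$

*on every sample path. The law of the noise at call $t$ depends on $p_t$.*

*(b) There is an instance with a finite-sum oracle on which the same bound holds with probability at least $1/2$, for every such method with $\sigma(\sum_l a_{tl}^2)^{1/2}\le cD$ for all $t$.*

**Proof sketch.** Take $L,D,\sigma$ of order one and $\omega$ of order $\varepsilon$. Exploration with coefficient vector $a$ moves the query by at most order $\omega\sqrt m\|a\|$ along true operator values. The rotation turns this into an inward force of order $\omega^2\sqrt m\|a\|$.

The same exploration moves $v$ by $\|a\|$, which for small $a$ creates an outward force of order $\|a\|^2$. The net inward force is therefore $O(m\omega^4)$. A final weight $b$ reduces $\|u\|^2$ by $O(bm\omega^4)$, while its noise adds order $b^2$. The best possible progress per call is $O(m^2\omega^8)$.

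The full proof, in Appendix A, uses the indefinite potential $\|u\|^2-\|v\|^2$ to control large steps and the noise left in $v$ by earlier calls.

**Signed weights.** A negative weight could reverse the outward force. A second construction handles this by canceling the damping instead of overpowering it.

**Theorem 2.** *Assume (6) and $mK\le cN_m$. Consider a method (4) with deterministic real coefficients satisfying $\sum_l|a_{jl}^k|\le1/L$ for all $j,k$. There is an instance, depending on the coefficients and with history-dependent noise, on which $\min_{k\le K+1}\|B(z^k)\|\ge2\varepsilon$ on every sample path.*

Within these restrictions, the theorem covers Runge–Kutta schemes, symmetric differences, and Richardson corrections of the exploration step.

**Convergence rate of SPS.** For $n\ge1$, the dual variables of SPS have infinite memory, so Theorem 1 does not apply directly. The same operator is nevertheless hard.

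**Theorem 3.** *Fix $n\ge1$ and $\tau>0$. There is $c_{n,\tau}>0$ such that, for every $K$, some finite-sum instance with $L=1$, $D=4$, and $\sigma^2=5$ has the following property. Run SPS with all $A_i=0$ and all $w_i^1=0$. With probability at least $1/2$,*

$$\min_{k\le K}O_k\ge c_{n,\tau}K^{-1/4}$$

*simultaneously for all stepsizes with $0\le\rho_k\le1$ and $0\le\alpha_k\le(n+1)/(n+\tau)$.*

For large $K$, this range contains the stepsizes of [1, Theorem 2]. No better analysis can therefore improve that theorem's exponent.

**Upper bounds.** Part (a) of the next theorem is the argument of [1, 2] with the batch size tracked. Part (b) shows that the exponent $1/4$ requires noise whose law varies.

**Theorem 4.** *Run DSEG with constant stepsizes and $0<L\rho\le1/5$. Write $\mathcal R_K=K^{-1}\sum_{k\le K}\mathbb E\|B(z^k)\|^2$.*

*(a) With batch size $m'$ and $\alpha=L\rho^2$,*

$$\mathcal R_K\le\frac{2D^2}{L\rho^3K}+\frac{7L\rho\sigma^2}{m'}.$$

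*(b) With batch size 1, suppose the exploration noises share one law and each is independent of the past. If $\alpha=L^2\rho^3$, then*

$$\mathcal R_K\le\frac{2D^2}{L^2\rho^4K}+19L^2\rho^2\sigma^2.$$

*The choice $L\rho=K^{-1/6}/5$ gives $\mathcal R_K=O(K^{-1/3})$.*

Under (6), take $m'=\lceil m/2\rceil$ and $L\rho=m'\varepsilon^2/(14\sigma^2)$ in (a). After $O(N_m)$ calls, a uniformly chosen iterate has expected squared residual at most $\varepsilon^2$. This method also satisfies the coefficient bound in Theorem 1(b). **The sample complexity in both settings of Theorem 1 is therefore $\Theta(N_m)$.** Taking $m'=\lfloor m/2\rfloor$ shows that Theorem 2 is tight for $m\ge2$.

## 6 Related Work

For unrestricted methods, Chen and Luo [3] established the complexity $\tilde\Theta(\sigma^2/\varepsilon^2+LD/\varepsilon)$, building on the lower bound of Foster et al. [5]. Lee and Kim [4] attain this order for composite inclusions with two calls per iteration. Pethick et al. [7] obtain $\tilde O(\varepsilon^{-4})$ without growing batches, using a bias correction that evaluates each sample at several points. All these methods keep revising old weights.

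The two ends of our upper bound were known: $\varepsilon^{-8}$ for bounded batches [1], and $\varepsilon^{-4}$ for batches of order $\varepsilon^{-2}$ [6]. Theorem 1 shows that both, and the whole curve between them, are optimal among nonnegative finite-window methods.

Earlier negative results for stochastic extragradient concern particular recursions. They include nonconvergence with a single stepsize [2], a noise floor for a fixed stepsize ratio [8], and divergence when both steps share a sample [9]. The closest bounds for a whole class are those of Golowich et al. [10, 11] for deterministic stationary linear methods. Slow rotations are also used for last-iterate lower bounds in nonexpansive stochastic approximation [12].

Several of our tools are borrowed. Rotations are the standard hard example for games, and fresh orthogonal coordinates go back to Nemirovski and Yudin [13]. The proof that (5) is monotone adapts the saddle-function argument of Rockafellar [14]. Theorem 4(b) interprets exploration noise as randomized smoothing, a technique applied to extragradient in [15]. We know of no earlier lower bound that uses labeled noise to cancel the damping from extrapolation.

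## 7 Conclusions and Future Work

Under (6), no nonnegative method with window $m$ improves on minibatch DSEG by more than a constant factor in the worst case. Adaptive weights of both signs remain open. So do removing the coefficient bound from Theorem 1(b) and finding the exact rate under i.i.d. additive noise.

## A Proof of Theorem 1

Throughout the appendices, $C$ denotes a universal constant that may change between occurrences and does not depend on $c$.

### A.1 Properties of the Operator

For $I\subseteq\{1,\dots,d\}$, let $U_I$ be the complex span of $f_0$ and the $f_j$ with $j\in I$. Let $H_I$ consist of the points $(u,v)$ with $u\in U_I$, with $v_j\in\mathbb R\oplus U_I$ for $j\in I$, and with $v_j=0$ otherwise.

**Lemma 1.** *For a universal $C_0$, the operator $M$ is monotone, bounded by $C_0$, and $(C_0/\theta)$-Lipschitz. Moreover, $M(0)=0$ and $M(H_I)\subseteq H_I$.*

*Proof.* The map $F$ is continuous and has a bounded derivative off three spheres, so it is Lipschitz. Its definition gives

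$$\min\{\|\zeta\|,1\}\le\|F(\zeta)\|\le\bar F.\tag{7}$$

Put $t=\|\zeta\|$. The real part of $\gamma$ contributes a symmetric Jacobian with eigenvalues $\operatorname{Re}\gamma$ and $(t\operatorname{Re}\gamma)'$. These are nonnegative, and at least $3/2$ when $2R<t<3R$. The imaginary part contributes the quadratic form

$$h\mapsto t(\operatorname{Im}\gamma)'\,\langle\zeta/t,h\rangle\langle i\zeta/t,h\rangle.$$

This vanishes outside that shell and is at least $-\frac32\|h\|^2$ inside it. Hence $F$ is monotone.

Differentiating $\Psi$ gives

$$\|D\Psi(v)h\|\le\frac{2\|q(v,h)\|+|\langle v,h\rangle|}{4r(v)}\le\tfrac34\|h\|.\tag{8}$$

With $\beta=\langle v,h\rangle/r^2$ and $Q=\|h\|^2-\beta^2r^2$, the second derivatives are

$$D^2r[h,h]=\frac Qr,\qquad 4D^2\Psi[h,h]=\frac{2q(h-\beta v)}r-\frac{Q\,q(v)}{r^3}.$$

Since $\|h-\beta v\|^2\le Q$, we have $\|D^2\Psi[h,h]\|\le\frac34D^2r[h,h]$. So for $\|y\|\le\bar F$, the function $\phi_y=Gr-\langle y,\Psi\rangle$ is convex, with Hessian norm at most $2G/\theta$.

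Now $M(u,v)=(y,\nabla\phi_y(v))$ with $y=F(\zeta)$. Together with (7) and (8), this gives the size and Lipschitz bounds. For two points, convexity yields

$$\langle\nabla\phi_y(v)-\nabla\phi_{y'}(v'),v-v'\rangle\ge\phi_y(v)-\phi_y(v')+\phi_{y'}(v')-\phi_{y'}(v).$$

The right side equals $-\langle y-y',\Psi(v)-\Psi(v')\rangle$. Therefore $\langle M(x)-M(x'),x-x'\rangle\ge\langle y-y',\zeta-\zeta'\rangle\ge0$.

Clearly $M(0)=0$. On $H_I$ we have $y\in U_I$, and the $j$th block of $\nabla_v\langle y,q(v)\rangle$ is $2(\langle y,v_j^1\rangle,v_j^0y)$. The other terms of $\nabla\phi_y(v)$ are real multiples of $v$. Thus $M(H_I)\subseteq H_I$. ∎

### A.2 Upper Bounding the Inward Force

Define

$$[(u,v),(u',v')]=\langle u,u'\rangle-\langle v,v'\rangle,\qquad\Phi(x)=[x,x].$$

Then $|[x,x']|\le\|x\|\|x'\|$ and $\Phi(\nu_j(\ell))\ge3$. Call $(u,v)$ **safe** if $\|u\|\ge4$ and $\|v\|^2\le\|u\|^2/2$. Put $C_1=2+12G$ and $\eta_0=1/(32C_1)$.

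The next two lemmas concern points of the form

$$p=(u,v)\in H_I,\qquad x=p+\sum_{j\notin I}a_j\nu_j(\ell_j)+\Delta,$$

with real $a_j$ and labels $\ell_j$. Write $s^2=\sum_ja_j^2$, $S^2=s^2+\|v\|^2$, and $\delta=\|\Delta\|$.

**Lemma 2.** *Suppose $\Phi(p)\ge1$ and $\delta\le\eta S$, where $0\le\eta\le\eta_0$.*

*(i) $\|M(x)\|\ge1/2$.*

*(ii) If $p$ is not safe, and each $\ell_j$ with $a_j\ne0$ is a unit vector within $1/5$ of $\ell(p)$, then $[M(x),p]\le C\theta\eta^2$.*

*Proof.* Write $\sum_ja_j\nu_j(\ell_j)=(2f,e)$ and $\Lambda=\|u+2f\|=(\|u\|^2+4s^2)^{1/2}$. Since $\Phi(p)\ge1$, we have $\|u\|\ge\max\{1,\|v\|\}$, and so $\Lambda\ge\max\{1,S\}$. By (8), the vector $\zeta$ associated with $x$ is

$$\zeta=u+2f-\Psi(v+e)+\Delta',\qquad\|\Delta'\|\le2\delta.$$

The last two terms each have norm at most $\Lambda/4$. Thus $\Lambda/2\le\|\zeta\|\le3\Lambda/2$, and (7) proves (i).

For (ii), let $\gamma=\gamma(\|\zeta\|)$, $\mu=|\gamma|\|u\|$, and $r_0=r(v+e)=\sqrt{\theta^2+S^2}\le2\Lambda$. By (7), $2/(3\Lambda)\le|\gamma|\le2\bar F/\Lambda$. Consequently,

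$$\mu\le2\bar F,\qquad\frac{\|v\|}{r_0}\le\frac{\|u\|}{\sqrt{\|u\|^2+s^2}}\le\frac{2\|u\|}\Lambda\le3\mu.\tag{9}$$

*First component.* Since $\gamma$ lies in the first quadrant, $\langle\gamma\ell_j,u\rangle\ge(1/\sqrt2-1/5)\mu\ge\mu/2$. Disjointness of supports gives $\langle\gamma f,u\rangle=0$ and $q(v+e)=q(v)+\sum_ja_j^2\ell_j$. Hence

$$\langle F(\zeta),u\rangle\le\operatorname{Re}\gamma\,\|u\|^2+\mu\Big(2\delta+\frac{\|v\|^2}{4r_0}-\frac{s^2}{8r_0}\Big).\tag{10}$$

We claim that

$$\operatorname{Re}\gamma\,\|u\|^2\le\frac{8\bar F\|v\|^2}{r_0}+\frac{\mu s^2}{16r_0}.\tag{11}$$

If $\|u\|^2<2\|v\|^2$, this follows from $|\gamma|\le4\bar F/r_0$. Otherwise $\|u\|<4$, because $p$ is not safe. We may assume $\operatorname{Re}\gamma>0$, so that $\|\zeta\|>400$. Then $s\ge128$ and $r_0\le2s$. The left side of (11) is thus at most $4\mu\le\mu s^2/(16r_0)$.

*Second component.* Let $v'$ and $M_V(x)$ be the second components of $x$ and $M(x)$. We have $r_0/2\le r(v')\le2r_0$. Since $e$ and $v$ occupy different blocks,

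$$\big|\langle v',v\rangle-\|v\|^2\big|\le\delta\|v\|,\qquad\|q(v',v)\|\le\|v\|^2+\delta\|v\|.$$

Using (8) and then (9),

$$\langle M_V(x),v\rangle\ge\frac{(G-\bar F)\|v\|^2-(G+\bar F)\delta\|v\|}{r(v')}\ge\frac{G\|v\|^2}{4r_0}-12G\mu\delta.\tag{12}$$

*Combining the bounds.* Subtract (12) from (10) and use (11). The coefficient of $\|v\|^2/r_0$ is at most $8\bar F+\bar F/2-10\bar F\le-\mu/16$. Therefore

$$[M(x),p]\le\mu\Big(C_1\eta S-\frac{S^2}{32\max\{\theta,S\}}\Big).$$

The bracket is nonpositive when $S\ge\theta$, and at most $8C_1^2\theta\eta^2$ otherwise. ∎

**Lemma 3.** *If $p$ is safe and $\delta\le\eta_0s$, then $\Phi(x)\ge4+2s^2$.*

*Proof.* Disjointness of supports gives

$$\Phi(x)\ge\Phi(p)+3s^2-2\delta(\|p\|+3s)-\delta^2.$$

Since $\|p\|\le2\|u\|$, the right side is at least $(\frac12-2\eta_0)\|u\|^2+(3-9\eta_0)s^2\ge4+2s^2$. ∎

### A.3 Finishing the Proof

**Normalization.** Rescaling points and operator values preserves the class (3), so assume $D=4$ and $\sigma^2=5$. Set $\omega=4\varepsilon$, $\theta=C_0\omega/L$, and $B=\omega M$. Put $\Omega=C_0\omega$ and $\eta=\Omega\sqrt{2m}$. For small $c$, condition (6) gives $\theta\le1$ and $\eta\le\eta_0$. The operator $B$ is $L$-Lipschitz and bounded by $\Omega$.

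**The oracle.** Call $t$ returns

$$g_t=B(x_t)\pm\nu_{j_t}(\ell(o_t)),$$

with independent fair signs. The two parts use different choices:

- For (a), take $d=N$, $j_t=t$, and $o_t=p_t$.
- For (b), take $d=N^2$, independent uniform indices $j_t$, and $o_t=x_t$. This is a finite-sum oracle, since $\ell(\cdot)$ is 1-Lipschitz. We work on the event that the indices are distinct, which has probability at least $1/2$.

Let $H_t=H_{\{j_1,\dots,j_t\}}$, with $H_t=H_\emptyset$ for $t\le0$. Lemma 1 gives $g_t\in H_t$ by induction.

Consider a combination of at most $2m$ answers whose coefficient vector has norm $s$. The part coming from values of $B$ has norm at most $\eta s$, and the whole combination has norm at most $3s$. In particular, for small $c$, both choices of oracle satisfy $\|o_t-p_t\|\le1/20$.

Set $b_l=0$ for $l\le0$ and $\bar x_t=x_1-\sum_{l<t}b_lg_l$. Then $\bar x_t\in H_{t-1}$ and $p_t=\bar x_{t-m}$. Since $\Phi(g_t)\ge2$ and the noise of call $t$ has fresh support,

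$$\Phi(\bar x_{t+1})\ge\Phi(\bar x_t)-2b_t[B(x_t),\bar x_t]+2b_t^2.\tag{13}$$

We prove by induction that $\Phi(\bar x_T)\ge2$ for all $T\le N-m$. This holds for $T\le1$. Fix $T>1$ and assume it for all smaller indices.

**One step.** Suppose $t<T$ and $p_t=(u,v)$ is not safe. Put $W_t^2=\sum_{t-2m\le l<t}b_l^2$. Then $\|\bar x_t-p_t\|\le3W_t$, and $\|p_l-p_t\|\le3W_t$ for $t-m\le l<t$. The labels $\ell(o_l)$ of these calls are unit vectors, because $\Phi(p_l)\ge2$ and $\|o_l-p_l\|\le1/20$.

If $W_t\le\|u\|/60$, then $\|o_l-p_t\|\le\|u\|/10$, so these labels lie within $1/5$ of $\ell(p_t)$. Lemma 2(ii) gives $[B(x_t),p_t]\le C\omega\theta\eta^2$. Otherwise, $[B(x_t),p_t]\le\Omega\|p_t\|\le120\Omega W_t$. In either case, since $b_t\ge0$, inequality (13) yields

$$\Phi(\bar x_{t+1})\ge\Phi(\bar x_t)+2b_t^2-C\omega b_t(\theta\eta^2+W_t).\tag{14}$$

**Summation.** Let $t_0<T$ be the last index for which $\bar x_{t_0}$ is safe. It exists because $\bar x_1$ is safe. Put $t_1=\min\{t_0+2m,T\}$. By Lemma 3,

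$$\Phi(\bar x_{t_1})\ge4+2\sum_{t_0\le l<t_1}b_l^2.$$

For $t_1\le t<T$, the point $p_t$ is not safe, so (14) applies. With $E=\sum_{t_0\le l<T}b_l^2$, we have $\sum_{t_1\le t<T}W_t^2\le2mE$. Summing (14) and applying Cauchy–Schwarz gives

$$\Phi(\bar x_T)\ge4+(2-C\omega\sqrt m)E-C\omega\theta\eta^2\sqrt{NE}.$$

For small $c$, the coefficient of $E$ is at least 1. Minimizing over $E$,

$$\Phi(\bar x_T)\ge4-CN\omega^2\theta^2\eta^4\ge4-\frac{CNm^2\varepsilon^8}{L^2}\ge2.$$

This completes the induction. Thus $\Phi(p_t)\ge2$ for all $t\le N$. Applying Lemma 2(i) to (3) gives $\|B(x_t)\|\ge\omega/2=2\varepsilon$. ∎

## B Proof of Theorem 2

Normalize $D=4$ and $\sigma^2=5$ as before. In this section, put

$$\omega=2\varepsilon,\quad\varrho=27\omega^2,\quad\lambda=L/4,\quad\kappa=2m\varrho^2/L,\quad\gamma=\kappa+i\omega.$$

By (6), both $\omega/L$ and $m\omega^2$ are as small as needed, and $|\gamma|\le2\omega$. Iterations with $b^k=0$ do not move the iterate and may be discarded. We omit the superscript $k$ when considering one iteration.

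### B.1 The Instance

Let $\beta=\|b\|_1$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define

$$\bar h_j=e_j+\lambda\sum_{l<j}|a_{jl}|\bar h_l,\qquad\vartheta=\sum_j|b_j|\bar h_j+\frac{2\beta}{3m}\mathbf 1.$$

Induction gives $\|\bar h_j\|_1\le4/3$. Hence $\vartheta$ has positive entries and $\|\vartheta\|_1\le2\beta$. Choose an integer $J\ge1$ with $|a_{jl}^k|/J\le\vartheta_l^k$ for all $k,j,l$.

Let $U=\mathbb C^{mK+1}$, with basis $f_0$ and $f_j^k$. Let $V$ be the real Hilbert space with $J+1$ coordinates for each triple $(k,j,\ell)$, where $\ell\in U$ and $\|\ell\|\le\varrho$. These coordinates have label $\ell$ and threshold $\vartheta_j^k$. Let $\mathsf s$ denote coordinatewise soft thresholding, which is firmly nonexpansive.

On vectors with at most $m$ nonzero entries, define $\Pi(v)=\sum_\iota v_\iota\ell_\iota$, where $\ell_\iota$ is the label of coordinate $\iota$. This map is $\sqrt{2m}\,\varrho$-Lipschitz. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extend $\Pi$ in this way and set

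$$B(u,v)=\big(\gamma u+\Pi(\mathsf s(v)),\ \lambda\mathsf s(v)\big).$$

Then $B(0)=0$, and $B$ has Lipschitz constant at most $|\gamma|+\sqrt{2m}\varrho+\lambda\le L$. For differences between two points,

$$\langle\Delta B,\Delta x\rangle\ge\kappa\|\Delta u\|^2-\sqrt{2m}\varrho\|\Delta u\|\|\Delta\mathsf s\|+\lambda\|\Delta\mathsf s\|^2\ge0,$$

because $4\kappa\lambda=2m\varrho^2$. So $B$ is monotone.

Start at $(4f_0,0)$. At stage $j$, the $U$-part of the noise is $\pm f_j^k$ with a fair sign. For the $V$-part, take a label $\ell_j$, specified below from the past. Select one of the $J+1$ coordinates of $(k,j,\ell_j)$ uniformly at random. Put $1$ there and $-1/J$ on the other $J$. The noise has conditional mean zero and squared norm at most 3.

There are finitely many sample paths, so only finitely many coordinates are ever used. Together with $U$, they span a subspace invariant under $B$. Restricting to it gives a finite-dimensional instance.

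### B.2 Progress in One Iteration

Suppose $z^k=(u,v)$ with $\mathsf s(v)=0$. During this iteration, only the $m$ selected coordinates can exceed their thresholds. Indeed, old coordinates do not move, and the choice of $J$ controls the unselected ones.

Let $\chi_j,h_j\in\mathbb R^m$ be the selected coordinates of $x_j$ and $g_j$. Then

$$\chi_j=-\sum_{l<j}a_{jl}h_l,\qquad h_j=e_j+\lambda\mathsf s(\chi_j).$$

Hence $|h_j|\le\bar h_j$ entrywise and $\|\chi_j\|_1\le4/(3L)$. By the definition of $\vartheta$, the next iterate $(u^+,v^+)$ again has $\mathsf s(v^+)=0$.

Let $P$ project $U$ onto the complex span of $f_0$ and the basis vectors of earlier iterations. All labels will lie in its range. Write $T\chi=\sum_l\chi_l\ell_l$ for $\chi\in\mathbb R^m$. Let $y_j$ and $\tilde y_j$ be the images under $P$ and $I-P$ of the $U$-part of $g_j$. Then

$$y_j=\gamma u-\gamma\sum_{l<j}a_{jl}y_l+T\mathsf s(\chi_j),\qquad\tilde y_j=\pm f_j^k-\gamma\sum_{l<j}a_{jl}\tilde y_l.\tag{15}$$

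The second recursion shows that $\|(I-P)u^+\|=\|\hat b\|$, where $b=(I+\gamma A^\top)\hat b$ and $A=(a_{jl})$. The row-sum bound on $A$ gives $\beta\le2\|\hat b\|_1$. Thus

$$\|(I-P)u^+\|^2\ge\beta^2/(4m).\tag{16}$$

**Case $\|u\|\ge4$.** Take all labels zero. Then (15) gives $\|y_j\|\le4\omega\|u\|$. If $\beta\le4\sqrt m$, it follows that $\|Pu^+\|\ge\|u\|/2$. Otherwise, use (16). In both cases $\|u^+\|\ge2$.

**Case $\|u\|<4$.** Choose $\ell_j=-\gamma y_j-\lambda T\mathsf s(\chi_j)$. The right side is determined before the noise of stage $j$ is drawn. This choice makes $Th_j=-\gamma y_j$, so (15) becomes

$$y_j=\gamma u-T\big(\chi_j-\mathsf s(\chi_j)\big).\tag{17}$$

Inductively, $\|y_j\|\le8\omega+4\varrho/(3L)\le9\omega$ and $\|\ell_j\|\le18\omega^2+\varrho/3=\varrho$. The labels are therefore admissible.

Since $\|\chi_j-\mathsf s(\chi_j)\|_1\le\|\vartheta\|_1\le2\beta$, equation (17) gives $|\langle y_j,u\rangle|\le16\kappa+8\varrho\beta$. Together with (16) and the smallness of $m\varrho$, this yields

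$$\|u^+\|^2\ge\|u\|^2-32\kappa\beta-16\varrho\beta^2+\frac{\beta^2}{4m}\ge\|u\|^2-Cm\kappa^2.$$

Combining the cases, every iterate up to $z^{K+1}$ satisfies $\|u\|^2\ge4-CKm^3\omega^8/L^2\ge1$. At each iterate $B(z^k)=(\gamma u,0)$, which has norm at least $2\varepsilon$. ∎

## C Proof of Theorem 3

Use $B=\omega M$ with $\theta=\Omega=C_0\omega$ and $\omega=c'K^{-1/8}$, where $c'>0$ is small in terms of $n$ and $\tau$. Use the finite-sum oracle of Appendix A with $d=4K^2$. With probability at least $1/2$, the $2K$ sampled indices are distinct. We work on this event, which does not depend on the stepsizes.

**The dual recursion.** Since $A_i=0$, we have $y_i^k=0$ and $x_i^k=z^k+\tau w_i^k$ for $i\le n$. Write $w^k=w_{n+1}^k$ and $x^k=x_{n+1}^k$. SPS reduces to $z^{k+1}=z^k-\alpha_ky_{n+1}^k$ and

$$w^{k+1}=(1-\lambda_k-\kappa_k)w^k+\lambda_kg^k,\qquad\lambda_k=\frac{n\alpha_k\rho_k}{n+1},\quad\kappa_k=\frac{\alpha_k\tau}{n+1}.$$

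The stepsize bounds give $\lambda_k+\kappa_k\le1$. Both $z^k$ and $w^k$ lie in $H_I$, where $I$ is the set of indices drawn before iteration $k$.

Split $w^k=\bar w^k+\tilde w^k$ into the contributions of the values of $B$ and of the noise. Then $\|\bar w^k\|\le\Omega$ and $\|\tilde w^k\|^2\le5$. Orthogonality of the new noise gives

$$\|\tilde w^{k+1}\|^2\le(1-\kappa_k)\|\tilde w^k\|^2+5\alpha_k^2.\tag{18}$$

**The potential.** Let $Q_k=\Phi(z^k)-\|\tilde w^k\|^2/5$. If $z^k$ is safe, Lemma 3 gives $Q_{k+1}\ge3$.

Suppose instead that $z^k=(u,v)$ is not safe and $\Phi(z^k)\ge1$. Then $x^k=z^k\mp\rho_k\nu_j(\ell(z^k))+\Delta$, where $\|\Delta\|\le\rho_k\eta_k$ and $\eta_k=2\Omega+\|\tilde w^k\|\le3$. We claim that

$$[M(x^k),z^k]\le C\big(\theta\omega^2+\|\tilde w^k\|^2\big).\tag{19}$$

If $\eta_k\le\eta_0$, this follows from Lemma 2(ii). Otherwise $\|\tilde w^k\|\ge\eta_0/2$, so it suffices to bound the left side by a constant. When $\|v\|\ge3/\eta_0$, apply Lemma 2(ii) with $\eta=\eta_0$. When $\|v\|<3/\eta_0$, we have $\|z^k\|\le C$ because $z^k$ is not safe, and $M$ is bounded. This proves (19).

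Expanding $\Phi(z^{k+1})$ as in (13) and using (18) and (19),

$$Q_{k+1}\ge Q_k+\alpha_k^2-C\alpha_k\omega^4+\alpha_k\Big(\frac\tau{5(n+1)}-C\omega\Big)\|\tilde w^k\|^2\ge Q_k-C\omega^8.$$

Since $z^1$ is safe, induction gives $\Phi(z^k)\ge Q_k\ge3-CK\omega^8\ge1$ for all $k\le K$. Lemma 2(i) then gives $\|B(z^k)\|\ge\omega/2$. Finally, by Cauchy–Schwarz,

$$O_k\ge\sum_{i=1}^n\|w_i^k\|^2+\Big\|B(z^k)+\sum_{i=1}^nw_i^k\Big\|^2\ge\frac{\|B(z^k)\|^2}{n+1}\ge\frac{\omega^2}{4(n+1)}.\qquad∎$$

## D Proof of Theorem 4

Consider one iteration from $z$, with expectations conditioned on its past. Let $x=z-\rho(B(z)+\xi)$ be the exploration point and $g$ the batch average at $x$, so that $z^+=z-\alpha g$. Put $\bar\sigma^2=\sigma^2/m'$. Then $\mathbb E\|z-x\|^2\le\rho^2(\|B(z)\|^2+\bar\sigma^2)$, and hence

$$\mathbb E\|g\|^2\le\tfrac52\|B(z)\|^2+\tfrac32\bar\sigma^2.\tag{20}$$

**Part (a).** For a zero $z^*$ of $B$, monotonicity and Lipschitz continuity give

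$$\langle B(x),z-z^*\rangle\ge\langle B(x),z-x\rangle\ge\langle B(z),z-x\rangle-L\|z-x\|^2.$$

The expectation of the right side is at least $\frac\rho2\|B(z)\|^2-L\rho^2\bar\sigma^2$. With (20) and $\alpha=L\rho^2\le\rho/5$, we obtain

$$\mathbb E\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac{\alpha\rho}2\|B(z)\|^2+\tfrac72\alpha^2\bar\sigma^2.$$

Summing over the iterations proves (a).

**Part (b).** Because $\xi$ has a fixed law, $\bar B(y)=\mathbb E\,B(y-\rho\xi)$ defines a single monotone Lipschitz operator. It satisfies $\|\bar B(y)-B(y)\|\le L\rho\sigma$ for all $y$.

The operator $\bar B$ need not have a nearby zero, so we compare with its proximal point sequence:

$$u^1=z^*,\qquad u^{k+1}=u^k-\alpha\bar B(u^{k+1}).$$

By monotonicity, $\|\bar B(u^k)\|$ is nonincreasing, and thus at most $L\rho\sigma$. Write $u=u^k$ and $u^+=u^{k+1}$. Then

$$\|z-u^+\|^2\le\|z-u\|^2+2\alpha\langle\bar B(u^+),z-u^+\rangle.$$

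Put $h=\bar B(z-\rho B(z))-\bar B(u^+)$. Since $\mathbb Eg=\bar B(z-\rho B(z))$,

$$\mathbb E\|z^+-u^+\|^2\le\|z-u\|^2-2\alpha\langle h,z-u^+\rangle+\alpha^2\mathbb E\|g\|^2.$$

We have $\|h-B(z)\|\le L\rho\|B(z)\|+2L\rho\sigma$. Monotonicity of $\bar B$ therefore gives

$$\langle h,z-u^+\rangle\ge\rho\langle h,B(z)\rangle\ge\tfrac\rho2\|B(z)\|^2-4L^2\rho^3\sigma^2.$$

With (20) and $\alpha=L^2\rho^3$, it follows that

$$\mathbb E\|z^+-u^+\|^2\le\|z-u\|^2-\tfrac{\alpha\rho}2\|B(z)\|^2+\tfrac{19}2\alpha^2\sigma^2.$$

Summing over the iterations proves (b). ∎
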